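# Inference on the Lévy measure from rounded observations: how much noise is needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the Lévy distribution function of a Lévy process with a Brownian part from high frequency observations which are disturbed by i.i.d. noise of unknown law and then rounded to a fixed grid. Under regularity, moment and sampling conditions, and for a starting point that is uniform within a tick, the attainable accuracy depends on the length of the interval over which the noise is spread. If the noise covers a full tick, a pre-averaging estimator based on ranks has the same Gaussian limit as is obtained without noise and rounding. If it covers more than half a tick but less than a full one, the rate $T^{-1/2}$ in the time horizon $T$ survives, but no regular estimator has that limit. If it covers less than half a tick, and in particular under pure rounding, an $r$ times differentiable Lévy distribution function can still be estimated consistently, even below the tick size. The minimax rate is then $(\log T)^{-r}$ up to a power of $\log\log T$, and faster sampling does not improve it.

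Keywords: Lévy process, microstructure noise, minimax rate, rounding, weak convergence.

AMS subject classifications: primary 60G51, 62G20; secondary 60F17, 62M09.

## 1 Introduction

Consider a Lévy process with finite variance,

$$X_t=X_0+at+\sigma B_t+\int_0^t\!\int u\,(\mu-\bar\mu)(ds,du).\tag{1.1}$$

Here $B$ is a Brownian motion, $\sigma>0$, and the jump measure $\mu$ has compensator $\bar\mu(ds,du)=ds\,\nu(du)$. We want to estimate the Lévy distribution function $U(y)=\nu([y,\infty))$, $y>0$, from observations at times $i\Delta$, $0\le i\le n$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$.

If $X$ itself is observed, one can count its large increments. The error of this estimator, multiplied by $\sqrt T$, converges to a centred Gaussian process $\mathbb B$ with covariance $U(x\vee y)$. See Bücher and Vetter (2013), and Nickl et al. (2016) for spectral estimators. Vetter (2014) showed that additive i.i.d. noise leaves this limit unchanged. His estimator pre-averages with a trapezoidal weight function, and it works provided that

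$$T\to\infty\quad\text{and}\quad T\Delta^{\eta/2}\to0\quad\text{for some }\eta\in(0,1).\tag{1.2}$$

Among the sources of noise which motivate that work is the discreteness of prices. Independent additive noise, however, does not produce prices on a grid. We therefore ask what becomes of Vetter's result for the observations

$$Z_{i\Delta}=\lfloor X_{i\Delta}+V_i\rfloor,\qquad 0\le i\le n,\tag{1.3}$$

where the tick size is the unit of measurement and the $V_i$ are i.i.d. copies of a variable $V$, independent of $X$.

Rounding has mainly been studied in connection with volatility. Delattre and Jacod (1997) and Rosenbaum (2009) let the tick size tend to zero. For a fixed tick size, the relevant object is the function

$$M(x)=\mathbb E\lfloor x+V\rfloor .$$

The pre-averaging theory of Jacod et al. (2009) allows for rounding when $M(x)=x$. This holds if $V$ is uniform on $[0,1]$, a fact known from dithering in signal processing (Schuchman, 1964). For general contamination, Li and Mykland (2007) showed that the two-scales estimator recovers the quadratic variation of the conditional mean of the observations, here $M(X)$, rather than that of $X$. We are not aware of any result on the estimation of $U$ in model (1.3).

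Let $\lambda\in[0,1]$ be the length of the interval on which $V$ lives, truncated at one. Thus $\lambda=1$ for Gaussian noise and $\lambda=0$ for pure rounding. We assume (1.2), a uniform starting point within the tick, a regular noise law with all moments, an activity index below two, and $r\ge2$ bounded derivatives of $U$ away from the origin. The precise conditions are Assumptions 3.1 and 3.2. We then find the following behaviour away from the origin.

- For $\lambda=1$, neither noise nor rounding has an asymptotic effect: the limit is $\mathbb B$.
- For $1/2<\lambda<1$, the rate is still $T^{-1/2}$. However, no regular estimator has the limit $\mathbb B(y)$ at a point $y$ where the Lévy density is positive.
- For $\lambda=1/2$, a polynomial rate remains attainable.
- For $\lambda<1/2$, the minimax rate lies between $(\log T\,\log\log T)^{-r}$ and $(\log T)^{-r}$.

None of our estimators uses the law of the noise. The two negative results hold even if this law is known, and for arbitrarily small $\Delta$. So on a fixed grid noise is needed for accurate inference on jumps, and half a tick is exactly the amount required for a polynomial rate.

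Section 2 constructs an estimator for $\lambda\ge1/2$, and Section 3 contains its asymptotic theory. The case $\lambda<1/2$ needs different methods and is the subject of Section 4.

## 2 A pre-averaging estimator based on ranks

We write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to $\mathbb Z$. Put $m=\lfloor\Delta^{-1/2}\rfloor$, $l=\lfloor\Delta^{-3/4}\rfloor$, $N=\lfloor n/l\rfloor-1$ and

$$Y_j=\frac1m\sum_{i=0}^{m-1}Z_{(jl+i)\Delta},\qquad 0\le j\le N.$$

The differences $Y_{j+1}-Y_j$ are trapezoidal pre-averages as in Vetter (2014). In model (1.3), a jump from $x$ to $x+z$ shows up in them as $M(x+z)-M(x)$. This causes two problems.

First, $M$ is unknown. But it is nondecreasing, it satisfies $M(x+1)=M(x)+1$, and $X$ becomes equidistributed modulo one. The number of points $Y_i+k$, $k\in\mathbb Z$, between $M(x)$ and $M(x+z)$ should therefore be close to $Nz$. This suggests the rank increments

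$$D_j=H(Y_{j+1})-H(Y_j),\qquad H(z)=\frac1N\sum_{i=0}^{N-1}\lfloor z-Y_i\rfloor .$$

Second, $M$ has flat pieces if $\lambda<1$. The position of $X$ can be read off only on the set $\Gamma=\{x:M(x)\notin\mathbb Z\}$, which modulo one is an arc of length $\lambda$. A jump of size $z$ from a uniformly distributed point starts and ends in $\Gamma$ with probability

$$\Pi_\lambda(z)=\max(\lambda-\langle z\rangle,\;2\lambda-1,\;0).$$

Following Horvitz and Thompson (1952), we keep only such jumps and weight them by the inverse of this probability. With $\hat\lambda=N^{-1}\sum_{j<N}1_{\{Y_j\notin\mathbb Z\}}$, the estimator is

$$\hat U(y)=\frac1T\sum_{j=0}^{N-1}\frac{1_{\{D_j\ge y,\;Y_j\notin\mathbb Z,\;Y_{j+1}\notin\mathbb Z\}}}{\Pi_{\hat\lambda}(D_j)\vee T^{-1/6}}.\tag{2.1}$$

The function $\Pi_\lambda$ is bounded away from zero precisely when $\lambda>1/2$. Section 4 shows that this threshold belongs to the problem and not just to the estimator.

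## 3 The asymptotic theory for wide noise

Fix $\delta>0$, $A\ge1$, $\beta\in[1,2)$ and an integer $r\ge2$, and write $\|f\|_\delta=\sup_{y\ge\delta}|f(y)|$. The number $\delta$ may be much smaller than a tick. The following two assumptions are in force for the rest of the paper.

**Assumption 3.1** *The variable $X_0$ is uniform on an interval of length one and independent of the increments of $X$. The triplet belongs to the class $\mathcal P$ of all $(a,\sigma^2,\nu)$ such that*

$$|a|\le A,\qquad A^{-1}\le\sigma^2\le A,\qquad\int(|u|^\beta+u^2)\,\nu(du)\le A,$$

*and such that $U$ is $r$ times continuously differentiable on $[\delta/2,\infty)$, with $|U^{(k)}|\le A$ there for $1\le k\le r$.*

**Assumption 3.2** *The variable $V$ has moments of all orders. Either it is constant, and we set $\lambda=0$, or it has a density $v$ which vanishes outside a possibly unbounded interval $I$, and $\sum_{k\in\mathbb Z}v(\cdot+k)$ is bounded and bounded away from zero on $I$. In the latter case $\lambda=\min(|I|,1)$.*

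The letters $c,C$ denote positive constants which depend neither on $n$ nor on the triplet. Inequalities are meant for large $n$. Except in the proof of Theorem 3.7, all $O_p$ and $o_p$ terms are uniform over $\mathcal P$. Sums over $j$ run from $0$ to $N-1$.

Moving a constant from $V$ to $X_0$ changes neither the data nor the assumptions. We may thus suppose that $V\in[0,\lambda]$ if $\lambda<1$, and that $M(0)=0$ if $\lambda=1$. For $\lambda>0$ we have $M'(x)=\sum_kv(k-x)$ almost everywhere. Hence $M$ is a bi-Lipschitz map of $[k-\lambda,k]$ onto $[k-1,k]$, it equals $k$ on $[k,k+1-\lambda]$, and $\Gamma=(-\lambda,0)+\mathbb Z$.

Put $h=l\Delta$, $h'=(l-m)\Delta$ and $d=\Delta^{\eta/4}$. Under (1.2),

$$h\le d=o(T^{-1/2}),\qquad Nh'=T(1+O(d)).$$

Call $[jh,jh+m\Delta]$ the $j$th window, let $e_j$ be the oscillation of $X$ over it, and set

$$x_j=X_{jh+m\Delta},\qquad\xi_j=X_{(j+1)h}-x_j .$$

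Doob's inequality gives $\mathbb Ee_j^2\le C\Delta^{1/2}$. Let $\mathcal W$ be the $\sigma$-field generated by the increments of $X$ within the windows, and let $\mathcal G_j=\mathcal W\vee\sigma(X_0,\xi_0,\dots,\xi_{j-1})$. Then $x_j$ is $\mathcal G_j$-measurable and $\xi_j$ is independent of $\mathcal G_j$.

**Lemma 3.3** *Let $\lambda>0$ and assume (1.2). Put $\varepsilon_j=C_0(e_j+d)$ with $C_0$ large enough. With probability at least $1-C\Delta$, there are points $\tilde x_0,\dots,\tilde x_N$ such that $M(\tilde x_j)=Y_j$ and $|\tilde x_j-X_t|\le\varepsilon_j$ for all $t$ in the $j$th window.*

*Proof.* Given $X$, the variables $Z_{i\Delta}-M(X_{i\Delta})$ are independent and centred, with uniformly bounded moments of every order. By the Marcinkiewicz–Zygmund inequality, the probability that their average over some window exceeds $d$ in modulus is at most $C_pN\Delta^{p(1-\eta)/4}$. This is at most $C\Delta$ for large $p$.

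Outside this event, the intermediate value theorem gives a point $x^*$ with $|Y_j-M(x^*)|\le d$ in the smallest closed interval $J$ containing the range of $X$ over the window. This settles the case $\lambda=1$.

Let $\lambda<1$. If $e_j\ge1-\lambda$, any preimage of $Y_j$ will do, because $|M(x)-x|\le1$. Otherwise $J$ meets at most one interval $[k-\lambda,k]$. If it meets none, then $Y_j=M(x^*)$. If it meets $[k-\lambda,k]$, then $Y_j\in[k-1,k]$, and $x^*$ can be chosen in $J\cap[k-\lambda,k]$. The bi-Lipschitz property finishes the proof. □

On the exceptional event we set $\tilde x_j=x_j$. The error of the rank transform is described by

$$R(x)=\frac1N\sum_j\Big(\{x-\tilde x_j\}-\frac12\Big).$$

Indeed, $\lfloor M(x)-M(x')\rfloor=\lfloor x-x'\rfloor$ whenever $x\in\Gamma$. Outside the exceptional event we thus have

$$D_j=\tilde x_{j+1}-\tilde x_j-R(\tilde x_{j+1})+R(\tilde x_j)\qquad\text{if }Y_j,Y_{j+1}\notin\mathbb Z.\tag{3.1}$$

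Moreover, the proportion of the $\tilde x_j$ in any arc of $\mathbb R/\mathbb Z$ differs from the length of the arc by at most $2\sup|R|$. In particular, $|\hat\lambda-\lambda|\le2\sup|R|$. Let $R^0$ be defined like $R$, with $x_j$ in place of $\tilde x_j$.

**Lemma 3.4** *Let $\lambda>0$ and assume (1.2). Put*

$$c_k=\frac1N\sum_je^{-2\pi ikx_j},\qquad R_Q(x)=-\sum_{0<|k|\le Q}\frac{c_k}{2\pi ik}e^{2\pi ikx}.$$

*Then $c_k=O_p(T^{-1/2})$ for $k\ne0$, and for every fixed $Q\ge1$,*

$$\sqrt T\,\mathbb E\sup|R^0-R_Q|\le C/Q+o(1),\qquad\sqrt T\,\mathbb E\sup|R-R^0|=o(1).$$

*In particular, $\sup|R|$ and $\sup|R^0|$ are $O_p(T^{-1/2})$.*

*Proof.* Since $|\mathbb Ee^{2\pi ik(x_j-x_{j'})}|\le e^{-2\pi^2\sigma^2k^2h|j-j'|}$, we have $\mathbb E|c_k|^2\le N^{-1}+C/(k^2T)$.

The function $R^0(x)-x$ is nonincreasing. Up to an error $1/T$, the value $R^0(x)$ therefore lies between the averages of $R^0$ over $[x,x+1/T]$ and over $[x-1/T,x]$. Averaging multiplies the $k$th Fourier coefficient by a factor which is $1+O(|k|/T)$ and has modulus at most $1\wedge(T/|k|)$. Consequently,

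$$\mathbb E\sup|R^0-R_Q|\le\frac{CQ}T+C\sum_{k>Q}\frac{\mathbb E|c_k|}k\Big(1\wedge\frac Tk\Big)\le C\Big(\frac QT+\frac1{Q\sqrt T}+\frac{\log T}{\sqrt N}\Big).$$

As $N\ge cT^{3/2}$, the first bound follows.

For the second bound, note that

$$|R(x)-R^0(x)|\le\frac1N\sum_j\big(\varepsilon_j+1_{\{\langle x-x_j\rangle\le\varepsilon_j\}}\big).$$

Split the indices into residue classes modulo $\lceil1/h\rceil$, each with at most $CT$ elements. Given $\mathcal W$ and the earlier members of its class, $x_j$ modulo one has a density bounded by $C$, because of the Brownian part. Let $S(x)$ count the indices in one class with $\langle x-x_j\rangle\le\varepsilon_j+1/T$. Then

$$\mathbb E[e^{S(x)}\mid\mathcal W]\le\exp\Big(C\sum(\varepsilon_j+1/T)\Big),$$

where the sum runs over the class. By Jensen's inequality, the maximum of $S$ over $\lceil T\rceil$ equidistant points of $[0,1)$ has mean at most $C(\log T+Td)$. Summing over the classes gives $\mathbb E\sup|R-R^0|\le C(d+T^{-1}\log T)$. □

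The first part of the next lemma is a small-time expansion of the type given by Figueroa-López and Houdré (2009). We include the argument because we need uniformity over $\mathcal P$.

**Lemma 3.5** *Assume (1.2).*

*(i) For $y\ge3\delta/4$ we have $|P(\xi_0\ge y)-h'U(y)|\le Ch^2$.*

*(ii) Let $q_j:[\delta,\infty)\to[-\delta/4,\delta/4]$ be $\mathcal G_j$-measurable and $1$-Lipschitz, with $\max_j\mathbb E\|q_j\|_\delta=O(T^{-1/2})$. Then, uniformly in $y\ge\delta$,*

$$\sum_j\big(1_{\{\xi_j\ge y+q_j(y)\}}-1_{\{\xi_j\ge y\}}\big)=h'\sum_j\big(U(y+q_j(y))-U(y)\big)+o_p(\sqrt T).$$

*Proof.* (i) Let $S$ be what remains of $\xi_0$ after removing the jumps larger than $\delta/16$ in modulus. Then $|\mathbb ES|+\mathbb ES^2\le Ch$ and $\mathbb Ee^{\pm tS}\le\exp(Ch(t+t^2e^{t\delta/16}))$ for $t>0$. The choice $t=8\delta^{-1}\log(1/h)$ gives $P(|S|>\delta/4)\le Ch^2$.

The events of no large jump and of at least two large jumps thus contribute $O(h^2)$ to $P(\xi_0\ge y)$. The event of exactly one contributes $h'\,\mathbb E[U(y-S);|S|\le\delta/4]+O(h^2)$. A Taylor expansion of second order proves (i).

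(ii) Take a grid of mesh $1/T$ covering $[\delta,T]$. For neighbouring grid points $y,y'$, compensate the sum $\sum_j(1_{\{\xi_j\ge y+q_j(y)\}}-1_{\{\xi_j\ge y'\}})$ with respect to $(\mathcal G_j)$. By (i), the compensator is $h'\sum_j(U(y+q_j(y))-U(y'))+O(Th)$. The predictable variation of the resulting martingale is at most

$$Ch\sum_j(\|q_j\|_\delta+T^{-1}+h)=O_p(\sqrt T).$$

By Freedman (1975), a martingale with increments bounded by $2$ exceeds $x$ in modulus, while having predictable variation at most $w$, with probability at most $2\exp(-x^2/(2w+4x))$. Taking $x=T^{2/5}$ and $w=T^{3/4}$, we see that all $O(T^2)$ martingales are simultaneously $o_p(\sqrt T)$.

Since $y+q_j(y)$ is nondecreasing in $y$, the claim extends to all of $[\delta,T]$. For $y>T$, the two sums in the claim are bounded by $\#\{j:\xi_j\ge T-\delta\}$ and $TU(T-\delta)$. Both bounds have mean $O(1/T)$. □

We can now state the first main result.

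**Theorem 3.6** *Suppose that Assumptions 3.1 and 3.2 and condition (1.2) hold.*

*(a) If $\lambda=1$, then $\sqrt T(\hat U-U)$ converges weakly in $\ell^\infty([\delta,\infty))$ to the centred Gaussian process $\mathbb B$ with covariance $U(x\vee y)$. The same is true of $\sqrt T(\hat U-U_n)$ along any sequence of triplets in $\mathcal P$ with $\|U_n-U\|_\delta\to0$.*

*(b) If $\lambda>1/2$, then $\|\hat U-U\|_\delta=O_p(T^{-1/2})$ uniformly over $\mathcal P$.*

*(c) If $\lambda=1/2$, then $\|\hat U-U\|_\delta=O_p(T^{-1/9})$ uniformly over $\mathcal P$.*

*Proof.* Put $\gamma_j=(\varepsilon_j+\varepsilon_{j+1})\wedge(\delta/16)$. Call $j$ *bad* if $\varepsilon_j+\varepsilon_{j+1}>\delta/16$, or if $\xi_j\ge3\delta/4$ and one of $x_j$, $x_j+\xi_j$ is within $\gamma_j$ of $\partial\Gamma$. Given $\mathcal W$ and $\xi_j$, the point $x_j$ is uniform modulo one. The expected number of bad indices is therefore at most $CN(\Delta^{1/2}+hd)=o(\sqrt T)$.

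By Lemmas 3.3 and 3.4, we may work on the event where (3.1) holds and $2\sup|R|\le\varrho:=C'T^{-1/2}$, with $C'$ large. For a good index with $Y_j,Y_{j+1}\notin\mathbb Z$, we then have $|D_j-\xi_j|\le\gamma_j+\varrho$. So a good index contributes to (2.1) only if $\xi_j\ge3\delta/4$. For such an index, $Y_j,Y_{j+1}\notin\mathbb Z$ is equivalent to $x_j,x_j+\xi_j\in\Gamma$.

*Parts (b) and (c).* Let $W=1/(\Pi_\lambda\vee T^{-1/6})$ and $\bar W=\sup W$. Then $\bar W\le C$ in case (b) and $\bar W=T^{1/6}$ in case (c). Define

$$F(y)=\sum_j1_{\{\xi_j\ge y\}}1_\Gamma(x_j)1_\Gamma(x_j+\xi_j)W(\xi_j).$$

As $\Pi_\lambda(z)$ is Lipschitz in $(\lambda,z)$, the difference $|T\hat U(y)-F(y)|$ is at most

$$C\bar W^2\Big(\#\{j\text{ bad}\}+\sum_j(\gamma_j+\varrho)1_{\{\xi_j\ge3\delta/4\}}+\sum_j1_{\{-\gamma_j-\varrho\le\xi_j-y<\gamma_j+\varrho\}}\Big).$$

The first sum has mean $O(\sqrt T)$. The second is $O_p(\sqrt T)$ uniformly in $y$, by Lemma 3.5(ii) with $q_j=\pm(\gamma_j+\varrho)$. Hence

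$$\|\hat U-F/T\|_\delta=O_p(\bar W^2T^{-1/2}).\tag{3.2}$$

Let $\bar F$ be the compensator of $F$ with respect to $(\mathcal G_j)$. Modulo one, $\Gamma\cap(\Gamma-z)$ consists of at most two arcs of total length $\Pi_\lambda(z)$. Lemma 3.4 therefore gives, uniformly in $y\ge\delta$,

$$\bar F(y)=N\,\mathbb E[W(\xi_0)\Pi_\lambda(\xi_0);\,\xi_0\ge y]+O_p(\bar W\sqrt T).$$

In case (b) we have $W\Pi_\lambda=1$, so the main term is $TU(y)+o(\sqrt T)$. In case (c) we have $0\le W\Pi_\lambda\le1$, with equality on the right except within $T^{-1/6}$ of a half-integer. Lemma 3.5(i) below $T^{1/18}$ and Chebyshev's inequality above it show that the main term is $T(U(y)+O(T^{-1/9}))$.

To bound $F-\bar F$, choose $\delta=y_0<\dots<y_p=\infty$ with $p\le C\sqrt T$ and $U(y_i)-U(y_{i+1})\le T^{-1/2}$. Put $S_i=F(y_i)-\bar F(y_i)$, so that $S_p=0$. Rosenthal's martingale inequality and Lemma 3.5(i) yield $\mathbb E|S_k-S_i|^4\le w^2(k-i)^2$ with $w^2=C\bar W^4T$. By Billingsley (1999, Theorem 10.2), such a bound implies

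$$P\big(\max_i|S_i-S_p|\ge x\big)\le Cw^2p^2/x^4 .$$

Both $F$ and $\bar F$ are monotone, and $\bar F$ varies by at most $C\bar W\sqrt T$ between consecutive $y_i$. Thus $\|F-\bar F\|_\delta=O_p(\bar W\sqrt T)$. Together with (3.2), this proves (b) and (c).

*Part (a).* The error $R$ is of order $T^{-1/2}$, so we have to show that its effect averages out. Now $1-\hat\lambda\le N^{-1}\sum_j1_{\{\langle x_j\rangle\le\varepsilon_j\}}=O_p(d)$, so the denominators in (2.1) are uniformly $1+O_p(d)$.

Fix $\kappa>0$. By Lemma 3.4, there is a finite set of trigonometric polynomials such that, with probability at least $1-\kappa$, one of them satisfies $\sup|\sqrt TR-p|\le\kappa$. For each $p$ in this set define

$$q_j^0(y)=\frac{p(x_j+y)-p(x_j)}{\sqrt T},\qquad q_j^\pm(y)=q_j^0(y)\pm3\Big(\gamma_j+\frac\kappa{\sqrt T}\Big).$$

Suppose that $\sup|\sqrt TR-p|\le\kappa$, and let $j$ be good with $\xi_j\ge3\delta/4$. Then (3.1) gives $|D_j-\xi_j+q_j^0(\xi_j)|\le2\gamma_j+2\kappa/\sqrt T$. Since $q_j^0$ and its derivative are $O(T^{-1/2})$, it follows that

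$$1_{\{\xi_j\ge y+q_j^+(y)\}}\le1_{\{D_j\ge y\}}\le1_{\{\xi_j\ge y+q_j^-(y)\}}.$$

Lemma 3.5(ii) applies to $q_j^\pm$, and

$$\Big|h'\sum_j\big(U(y+q_j^\pm(y))-U(y)\big)\Big|\le A\Big|h'\sum_jq_j^0(y)\Big|+3A\kappa\sqrt T+o_p(\sqrt T).$$

The constant term of $p$ cancels in $q_j^0$. Hence $h'\sum_jq_j^0(y)$ is a linear combination, with bounded coefficients, of finitely many $\sqrt Tc_k$ with $k\ne0$. It is therefore $O_p(1)$ uniformly in $y$. Since $\kappa$ was arbitrary,

$$\sup_{y\ge\delta}\Big|\hat U(y)-\frac1T\sum_j1_{\{\xi_j\ge y\}}\Big|=o_p(T^{-1/2}).$$

What remains is the counting estimator for exact observations. As a process in $y$, the sum has the law of $\sum_j1_{\{\zeta_j\le P(\xi_0\ge y)\}}$ with i.i.d. uniform $\zeta_j$. Because $h'\to0$ and $Nh'\to\infty$, the uniform tail empirical process

$$t\mapsto(Nh')^{-1/2}\sum_j\big(1_{\{\zeta_j\le h't\}}-h't\big)$$

converges weakly on compact intervals to a Brownian motion. By Lemma 3.5(i) it is evaluated at $t=U_n(y)+O(h)$, and (a) follows. □

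A full tick is also necessary for (a). Fix a triplet in $\mathcal P$. For smooth $\phi$ with compact support in $(\delta/2,\infty)$, let $P_n^\phi$ be the law belonging to

$$\nu_n=(1+\phi/\sqrt T)\,\nu,\qquad a_n=a+T^{-1/2}\int u\,\phi(u)\,\nu(du),$$

with $\sigma$ unchanged. Only the intensity of the jumps is perturbed. As usual, an estimator $\tilde U$ of $U(y)$ is called *regular* if $\sqrt T(\tilde U-U_n(y))$ has a limit law under $P_n^\phi$ which does not depend on $\phi$. For $\lambda=1$, Theorem 3.6(a), applied with $2A$ in place of $A$, shows that $\hat U(y)$ is regular with limit $N(0,U(y))$.

**Theorem 3.7** *Let Assumptions 3.1 and 3.2 hold with $\lambda<1$, and let $T\to\infty$, with no condition on $\Delta$. If $y\ge\delta$ and $U'(y)<0$, then no regular estimator of $U(y)$ has the limit $N(0,U(y))$, even if the law of $V$ is known.*

*Proof.* Suppose that $\tilde U$ is such an estimator. The first step is the usual argument behind the convolution theorem; see van der Vaart (1998). Put $S_n=\sqrt T(\tilde U-U(y))$, $1_y=1_{[y,\infty)}$ and

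$$G_n(\phi)=T^{-1/2}\int_0^T\!\int\phi(u)\,(\mu-\bar\mu)(ds,du).$$

The log-likelihood ratio of $P_n^\phi$ to $P_n^0$, for the whole path up to $T$ and the noise, is $G_n(\phi)-\nu(\phi^2)/2+o_p(1)$. Apply Le Cam's third lemma to $t\phi$. It shows that every weak limit point $(S,G)$ of $(S_n,G_n(\phi))$ satisfies

$$\mathbb E\big[Se^{tG-t^2\nu(\phi^2)/2}\big]=t\,\nu(\phi1_y),\qquad t\in\mathbb R.$$

Hence $\mathbb E[SG]=\nu(\phi1_y)$ and $\mathbb E(S-G)^2=\nu((\phi-1_y)^2)$. Letting $\phi\to1_y$ in $L^2(\nu)$ gives $S_n-G_n(1_y)\to0$ in probability. The fourth moments of $G_n(1_y)$ are bounded, so truncations of $S_n$ approximate it in $L^2$. If $J_t$ denotes the number of jumps of size at least $y$ up to time $t$, we obtain

$$\mathbb E\operatorname{Var}(J_T\mid Z_0,\dots,Z_{n\Delta})=o(T).\tag{3.3}$$

Let $\mathcal O_k=(X_k,X_{k+1},(M(X_t))_{k\le t\le k+1})$. By monotonicity, $M(x)$ determines the law of $\lfloor x+V\rfloor$. Given all the $\mathcal O_k$, the data are therefore independent of $X$. By the Markov property, the pieces of $X$ over the intervals $[k,k+1]$ are conditionally independent, and the law of the $k$th piece depends only on $\mathcal O_k$. Stationarity modulo one shows that the left side of (3.3) is at least $\lfloor T\rfloor\,\mathbb E\operatorname{Var}(J_1\mid\mathcal O_0)$. It remains to prove that $J_1$ is not almost surely a function of $\mathcal O_0$.

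Choose $\epsilon<(1-\lambda)/3$ such that $U'<0$ on $[y-\epsilon,y+\epsilon]$. Consider the paths on $[0,1]$ with the following two properties:

- There is exactly one jump with size in $[y-\epsilon,y+\epsilon]$. It is smaller than $y$ and occurs at a time $\tau<1/2$.
- During $[\tau,\tau+1/2]$ the path stays in the middle third of some interval $[k,k+1-\lambda]$.

These paths have positive probability, because $\sigma>0$ and $X_0$ is uniform. Add $\epsilon(1-2(t-\tau))$ to such a path for $t\in[\tau,\tau+1/2]$. This leaves $\mathcal O_0$ unchanged and increases $J_1$ by one. By the Cameron–Martin theorem and the positivity of the Lévy density, the law of the modified path is absolutely continuous with respect to that of $X$. So $J_1$ is not almost surely a function of $\mathcal O_0$, which contradicts (3.3). □

## 4 The asymptotic theory for narrow noise

For $\lambda<1/2$ there are sizes at which no single jump can be measured, and for $\lambda=0$ this is true of every size. Nevertheless $U$ can be recovered. Let $\psi$ be the characteristic exponent of $X$. For $\tau>0$ and $p\in\mathbb N_0$ put

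$$G_p(\theta)=\mathbb E\exp\big(i\theta(\lfloor X_{p\tau}\rfloor-\lfloor X_0\rfloor)\big),\qquad|\theta|\le\pi.$$

Write $e^{i\theta\lfloor x\rfloor}=e^{i\theta x}e^{-i\theta\{x\}}$ and apply Parseval's identity to the periodic factor. This gives

$$G_p(\theta)=\sum_{u\in\theta+2\pi\mathbb Z}s(u)\,e^{p\tau\psi(u)},\qquad s(u)=\frac{\sin^2(u/2)}{(u/2)^2},\tag{4.1}$$

where the weights sum to one. Formulas of this kind are classical in quantization theory (Widrow et al., 1996).

Thus $(G_p(\theta))_p$ is the moment sequence of a discrete measure with atoms $e^{\tau\psi(u)}$. We isolate these atoms with polynomials, in the spirit of the moment method of Fattorini and Russell (1971). The mass of an atom then reveals its frequency $u$.

**Lemma 4.1** *There are constants $C_1,C_2$, depending only on $\mathcal P$, with the following property. Let $K$ be large and $1/(4AK^2)\le\tau\le1/(2AK^2)$. If two triplets in $\mathcal P$ satisfy*

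$$\mathsf d(G^1,G^2):=\sum_{0\le p\le C_1K}\int_{-\pi}^\pi|G_p^1-G_p^2|\,d\theta\le e^{-C_2K},$$

*then $\|U_1-U_2\|_\delta\le CK^{-r}$.*

*Proof. Step 1: spacing of the atoms.* Let $\kappa_i(u)=(-\operatorname{Re}\psi_i(u))^{1/2}$ for $i=1,2$. Then $c|u|\le\kappa_i(u)\le C|u|$, and for $u>0$,

$$(\kappa_i^2)'(u)=\sigma_i^2u+\int x\sin(ux)\,\nu_i(dx)\ge u/A-Au^{\beta-1}.$$

So $\kappa_i'(u)\ge c$ for $u\ge C$.

Fix $\theta$. To each label $\alpha=(i,u)$ with $u\in\theta+2\pi\mathbb Z$ attach $\kappa_\alpha=\kappa_i(u)$ and $z_\alpha=e^{\tau\psi_i(u)}$. There is a constant $n_0$ such that any interval of length two contains $\kappa_\alpha$ for at most $n_0$ labels.

Put $\rho=\sqrt{2A}\,K$. Then $\tau\rho^2\in[1/2,1]$ and $|\psi_i|\le\rho^2$ on $[-K,K]$. Fix a label $(1,u_*)$ with $|u_*|\le K$, and denote its values by $\kappa_*$ and $z_*$. Note that $|z_*|\ge1/e$. Call $\alpha$ *inner* if $\kappa_\alpha\le2\rho$, and *outer* otherwise. There are at most $CK$ inner labels. Comparing moduli gives

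$$|z_\alpha-z_*|\ge e^{-4}\tau(\kappa_\alpha-\kappa_*)^2\quad(\alpha\text{ inner}),\qquad|z_\alpha/z_*|\le1/e\quad(\alpha\text{ outer}).\tag{4.2}$$

*Step 2: isolating a cluster.* By (4.2), at most $n_0$ labels, including $(1,u_*)$, satisfy $|z_\alpha-z_*|\le e^{-K}$. Hence, for some $1\le j\le n_0$, no label satisfies $e^{-(j+1)K}<|z_\alpha-z_*|\le e^{-jK}$. Define

$$\mathcal C=\{\alpha:|z_\alpha-z_*|\le e^{-(j+1)K}\},\qquad\mathsf P_0(z)=\prod_{\alpha\text{ inner},\ \alpha\notin\mathcal C}\frac{z-z_\alpha}{z_*-z_\alpha}.$$

By (4.2) and Stirling's formula, the product of the denominators has modulus at least

$$e^{-n_0^2K}\prod_{1\le k\le2\rho}(e^{-4}\tau k^2)^{2n_0}\ge e^{-CK}.$$

The absolute values of the coefficients of $\mathsf P_0$ therefore sum to at most $e^{C_3K}$ for a constant $C_3$.

Let $\mathsf P(z)=(z/z_*)^{\lceil(C_3+1)K\rceil}\mathsf P_0(z)$. Its degree is at most $C_1K$, which defines $C_1$, and its coefficients are at most $e^{(2C_3+2)K}$ in modulus. It equals $1+O(Ke^{-K})$ at the atoms in $\mathcal C$, vanishes at the other inner atoms, and is at most $e^{-K}$ in modulus at the outer ones.

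Put $C_2=2C_3+4$. Outside a set of $\theta$ of measure $e^{-K}$, we have $\sum_{p\le C_1K}|G_p^1(\theta)-G_p^2(\theta)|\le e^{(1-C_2)K}$. For such $\theta$, combining the equations (4.1) with the coefficients of $\mathsf P$ gives

$$\Big|\sum_{(i,u)\in\mathcal C}(-1)^is(u)\Big|\le CKe^{-K}.\tag{4.3}$$

*Step 3: identifying the frequency.* Suppose that $(2,u_*)\notin\mathcal C$, and put $x=\theta/(2\pi)$. After cancellation, the sum in (4.3) has the form

$$\frac{\sin^2(\pi x)}{\pi^2}\sum_{k\in\mathcal K}\frac{\pm1}{(x+k)^2}=\frac{\sin^2(\pi x)}{\pi^2}\,\frac{\mathsf q(x)}{\prod_{k\in\mathcal K}(x+k)^2}.$$

Here $\mathcal K$ is a nonempty set of at most $n_0$ integers in $[-CK,CK]$. The polynomial $\mathsf q$ has integer coefficients and degree at most $2n_0-2$. It is nonzero because the poles on the left are distinct. At most $K^C$ polynomials arise in this way.

Discard all $x$ within $e^{-K/(4n_0)}$ of zero or of a complex root of one of these polynomials. For the remaining $x$, the expression is at least $K^{-C}e^{-K/2}$ in modulus, contrary to (4.3). For these $x$ we conclude that $(2,u_*)\in\mathcal C$. Since $|\tau\psi_i(u_*)|\le1$, this gives $|\psi_1(u_*)-\psi_2(u_*)|\le CK^2e^{-K}$.

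The discarded frequencies in $[-K,K]$ have measure at most $e^{-cK}$, and $|\psi_i(u)/u|\le2AK$ on that interval. Therefore

$$\int_{-K}^K\frac{|\psi_1(u)-\psi_2(u)|}{|u|}\,du\le e^{-cK}.\tag{4.4}$$

*Step 4: inversion.* Let $\varphi$ be an even Schwartz function whose Fourier transform $\hat\varphi$ is supported in $[-1,1]$ and equals one near zero. Put $F_y(x)=\int_{-\infty}^{K(x-y)}\varphi(t)\,dt$. The generator $\mathcal L$ of $X$ satisfies

$$\mathcal LF_y(0)=\frac1{2\pi}\int\hat\varphi(u/K)\,e^{-iuy}\,\frac{\psi(u)}{iu}\,du.$$

On $(-\infty,\delta/2]$, the functions $F_y,F_y',F_y''$ are $O(K^{-r})$ uniformly in $y\ge\delta$. Up to an error of this order, $\mathcal LF_y(0)$ thus equals

$$\int_{(\delta/2,\infty)}F_y\,d\nu=\int\varphi(t)\,U\big((y+t/K)\vee\tfrac\delta2\big)\,dt=U(y)+O(K^{-r}).$$

The last step uses Taylor's formula and the vanishing moments of $\varphi$. Now (4.4) proves the lemma. □

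Take $K=(\log T)/(3C_2)$, and choose an integer $q$ such that $\tau=qh$ is admissible in the lemma. With $\hat Z_j=\lfloor Y_j+1/2\rfloor$ and $N'=\lfloor N/2\rfloor$, put

$$\hat G_p(\theta)=\frac1{N'}\sum_{j=0}^{N'-1}\exp\big(i\theta(\hat Z_{j+pq}-\hat Z_j)\big).$$

Enumerate a countable $\mathsf d$-dense subset of $\mathcal P$, and select its first triplet which minimises $\mathsf d(\hat G,\cdot)$ up to $1/T$. Let $\check U$ be the Lévy distribution function of this triplet.

**Theorem 4.2** *Under Assumptions 3.1 and 3.2 and condition (1.2), for every $\lambda\in[0,1]$,*

$$\sup_{\mathcal P}P\big(\|\check U-U\|_\delta>C(\log T)^{-r}\big)\to0.$$

*Proof.* For $\lambda>0$, define $v_0$ by $M(-v_0)=-1/2$. On the event of Lemma 3.3 we have $\hat Z_j=\lfloor\tilde x_j+v_0\rfloor$. Since $X_{jh}$ is uniform modulo one and independent of $e_j$,

$$P\big(\hat Z_j\ne\lfloor X_{jh}+v_0\rfloor\big)\le Cd.$$

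For $\lambda=0$ this holds with $v_0=0$, because a discrepancy requires $\langle X_{jh}\rangle\le e_j$.

Replace $\hat Z_j$ by $\lfloor X_{jh}+v_0\rfloor$ in $\hat G_p$. The $j$th summand then has mean $G_p(\theta)$. It depends only on $X_{jh}$ modulo one and on the increments over the following time $p\tau\le1$. Modulo one, $X$ satisfies Doeblin's condition uniformly over $\mathcal P$, since $\sigma^2\ge1/A$. The covariances of the summands are therefore bounded by $Ce^{-ch|j-j'|}$.

It follows that $\mathbb E\,\mathsf d(\hat G,G)\le CK/\sqrt T$. With probability tending to one, the selected triplet is within $\mathsf d$-distance $T^{-1/3}=e^{-C_2K}$ of the true one, and Lemma 4.1 applies. □

We turn to the lower bound. Let $\lambda<1/2$, and fix $y_0\in\mathbb Z+1/2$ with $y_0\ge\delta$. We shall compare two jump densities $f+g$ and $f-g$, where $g$ oscillates quickly and is concentrated near $y_0$. In an expansion of the law of the data in powers of $g$, a run of an even number of consecutive factors $g$ does not depend on the sign. An odd run displaces the process by about half a tick modulo one, and we show that this makes its contribution exponentially small.

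Let $L$ be a large integer, and from now on let $K=L\log L$. Define real functions $g_0,g_1$ by

$$\hat g_0(u)=\tanh(u/L)^{2L}e^{-u^2/K^2},\qquad g_1=g_0'/K.$$

Then $g_0$ is even and $g_1$ is odd. Let $p_t$ be the density of $N(0,t)$, with $p_0$ the Dirac measure.

**Lemma 4.3** *For $\gamma\in\{g_0,g_1\}$ and large $L$, the following hold.*

*(i) $|\gamma*p_t(x)|\le CKe^{-L|x|/5}$ for $0\le t\le1/L$. In particular, $\|\gamma\|_1\le C\log L$.*

*(ii) $\|\gamma*p_t\|_1\le e^{-cL}$ for $t\ge1/L$.*

*(iii) Fix $\rho\in(0,1]$ and $C'>0$. Suppose that $|F|\le C'$ on $\mathbb R$ and that $F$ agrees on $(-\rho,\rho)$ with a function which is holomorphic and bounded by $C'$ on $\{|z|<\rho\}$. Then $|\int\gamma F|\le e^{-cL}$.*

*Proof.* In the inversion formula for $\gamma*p_t$, move the contour to $\operatorname{Im}z=\pm L/5$. On these lines $|\tanh(z/L)|\le1$, and $(1+|z|/K)|e^{-z^2/K^2}|$ has integral at most $CK$.

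If $|\operatorname{Re}z|\le L/4$, then $|\tanh(z/L)|\le\tan(1/3)<1/e$ and $|e^{-tz^2/2}|\le e^{tL^2/50}$. If $|\operatorname{Re}z|\ge L/4$, then $|e^{-tz^2/2}|\le e^{-tL^2/100}$. Hence

$$|\gamma*p_t(x)|\le CKe^{-tL^2/100-L|x|/5},\qquad t\le1/L.$$

This proves (i), and also (ii), because $\|\gamma*p_t\|_1$ is nonincreasing in $t$.

For (iii), the moments of $\gamma$ of order below $2L$ vanish. By Cauchy's estimates, $F$ differs from its Taylor polynomial of degree $k-1$ by at most $3C'(2|x|/\rho)^k$ on all of $\mathbb R$. Part (i) then gives $|\int\gamma F|\le C\log L\,(10k/(\rho L))^k$ for $k\le2L$. Take $k=\lfloor\rho L/30\rfloor$. □

Let $f_0=p_1*\frac12e^{-|\cdot|}$, $f=f_0*f_0$ and

$$g(x)=K^{-r}(g_0*g_1)(x-y_0).$$

We have $f(x)\ge ce^{-|x|}$, while (i) and $r\ge2$ give $|g(x)|\le CL^{-1}e^{-L|x-y_0|/10}$. So $f\pm g$ are probability densities with mean zero, and $\|g\|_1\to0$. Fourier inversion gives $|g^{(k)}|\le CK^{k+1-r}$. For a small constant $c_*>0$, both triplets

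$$\big(0,\,1,\,c_*(f\pm g)(x)\,dx\big)\tag{4.5}$$

therefore belong to $\mathcal P$. Since $\tanh(u/L)\ge1-2L^{-2}$ for $u\ge K$, their Lévy distribution functions satisfy

$$|U_+(y_0)-U_-(y_0)|=2c_*K^{-r-1}\frac1{2\pi}\int\hat g_0(u)^2\,du\ge cK^{-r}.\tag{4.6}$$

We now centre the noise so that $|V|\le\lambda/2$, and fix $\lambda/2<b<b'<1/4$. Put

$$\Lambda=\{x:\langle x\rangle\le b\},\qquad\Phi(x)=\int_0^x1_\Lambda(u)\,du,\qquad\chi(x)=1_{\{\langle x\rangle\ge b'\}}.$$

The law of $\lfloor x+V\rfloor$ depends on $x$ only through $\Phi(x)$. For every $\Delta$, the data are thus a randomisation of the path $(\Phi(X_t))_{t\le T}$, and it suffices to compare the two laws of this path.

By a *kernel* $P$ we mean a measurable family of finite signed measures $P(x;d\mathsf o,dx')$ on pairs consisting of a record $\mathsf o$ and an end point $x'$. The product $PP'$ runs $P$, then runs $P'$ from the end point, keeps both records and integrates out the intermediate point. The norm $\|P\|$ is the supremum over $x$ of the total variation norm, and it is submultiplicative.

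An integrable function $\gamma$ is identified with the kernel $\gamma(x'-x)\,dx'$, which has no record. A periodic function such as $\chi$ acts by multiplication. The kernel $Q=Q_t$ has record $(\Phi(x+B_s))_{s\le t}$ and end point $x+B_t$. The kernel $E$ does not move and records the constant path $\Phi(x)$ of duration $t$. All bounds below are uniform in $t$.

**Lemma 4.4** *Let $S=Q-Ep_t$. For $\gamma\in\{g_0,g_1\}$ and $\gamma'\in\{f_0,g_0,g_1\}$,*

$$\|\chi\gamma S\|+\|\gamma'S\gamma\chi\|\le e^{-cL},\qquad\|\chi\gamma Qf_0\|+\|f_0Q\gamma\chi\|\le e^{-cL}.$$

*Proof.* Let $Q^\circ$ be the part of $Q$ coming from paths that meet $\Lambda$. Paths avoiding $\Lambda$ have a constant record. Hence $S$ is the difference of $Q^\circ$ and its image under the map that replaces a record by the constant path at its initial value. For the first bound we may therefore replace $S$ by $Q^\circ$.

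Let $|F|\le1$ and $u(x)=\int F\,dQ^\circ(x;\cdot)$. Consider a component of $\mathbb R\setminus\Lambda$, which has length $\ell=1-2b$. By the strong Markov property, $u(x)$ is, on this component, the expectation of a fixed function of the exit time and exit side, bounded by one. Starting at distance $z$ from one end, the density of an exit through that end at time $s$ is

$$\sum_{k\in\mathbb Z}\frac{z+2k\ell}{\sqrt{2\pi s^3}}\,e^{-(z+2k\ell)^2/(2s)}=\frac\pi{\ell^2}\sum_{k\ge1}k\sin\Big(\frac{k\pi z}\ell\Big)e^{-k^2\pi^2s/(2\ell^2)}.$$

Put $\rho=(b'-b)/4$. For complex $z$ within $\rho$ of $[4\rho,\ell-4\rho]$, we have $\operatorname{Re}(z+2k\ell)^2\ge c(1+k^2)$. The first series for $s\le1$ and the second for $s\ge1$ thus provide a majorant which is integrable in $s$. So $u$ extends holomorphically, with a uniform bound, to the disc of radius $\rho$ around any point where $\chi=1$. Lemma 4.3(iii) gives

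$$\|\chi\gamma Q^\circ\|\le e^{-cL}.\tag{4.7}$$

Next, let $\mathsf n(x)$ be the total variation norm of $(Q^\circ\gamma\chi)(x;\cdot)$, a periodic function of $x$. Brownian motion is reversible with respect to Lebesgue measure, and $\gamma$ is even or odd. Hence

$$dx\,(Q^\circ\gamma\chi)(x;d\mathsf o,dx')=\pm\,dx'\,(\chi\gamma Q^\circ)(x';d\check{\mathsf o},dx),$$

where $\check{\mathsf o}$ is the reversed record. The variation of this measure is invariant under simultaneous integer shifts. It therefore gives the same mass to $\{x\in[0,1)\}$ as to $\{x'\in[0,1)\}$. By (4.7), $\int_0^1\mathsf n(x)\,dx\le e^{-cL}$. Since $\sum_k|\gamma'(x+k)|\le CK$, we get $\|\gamma'Q^\circ\gamma\chi\|\le CKe^{-cL}$. This proves the first bound.

For the second bound, it remains to treat $\chi\gamma Ep_tf_0$ and $f_0Ep_t\gamma\chi$. For $t\ge1/L$, the latter is small by Lemma 4.3(ii). In the other cases we use that $\Phi$ is constant within distance $b'-b$ of $\{\chi=1\}$. By Lemma 4.3(i), we may thus replace the two kernels by $\chi E(\gamma*p_t*f_0)$ and $(f_0*p_t*\gamma)E\chi$ at a cost of $e^{-cL}$. Both are small by Lemma 4.3(ii), because $f_0$ contains the factor $p_1$. □

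A *run of length $k$* is a kernel $W=f_0Q\,gQ\cdots gQ\,f_0$ with $k\ge0$ factors $g$, where the factors $Q$ may have different durations. The next lemma is the point at which $\lambda<1/2$ is essential. It uses conjugation by exponential weights, as in Combes and Thomas (1973).

**Lemma 4.5** *There is $\vartheta>0$ such that, for large $L$, every run of odd length $k$ satisfies $\|W\|\le2^{-k}e^{-2\vartheta L}$.*

*Proof.* Let $w(x)$ be $\cos(2\pi x)/\cos(2\pi b')$, truncated to $[-1,1]$. Since $b'<1/4$, this function is Lipschitz, equals one on $\{\chi=0\}$, and satisfies $w(x+y_0)=-w(x)$. Put $\omega=e^{\vartheta Lw}$, with $\vartheta$ small.

Splitting $\omega^{-1}$ according to the value of $\chi$ and using Lemma 4.4, we obtain

$$\|f_0Qg_0\,\omega^{-1}\|+\|\omega^{-1}g_1Qf_0\|\le C\log L\;e^{-\vartheta L}.\tag{4.8}$$

We also claim that

$$\|\omega^{\pm1}g_1Qg_0\,\omega^{\mp1}\|\le C\log^2L.\tag{4.9}$$

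To see this, write $g_1Qg_0=g_1E(p_t*g_0)+g_1Sg_0$. The kernel $E$ commutes with $\omega$. By Lemma 4.3(i) and (ii), for $\gamma\in\{g_0,g_1\}$ and all $t\ge0$,

$$\|\omega^{\pm1}(p_t*\gamma)\,\omega^{\mp1}\|\le\int|p_t*\gamma(x)|\,e^{\vartheta L\min(C|x|,2)}\,dx\le C\log L.$$

This handles the first summand. By Lemma 4.4, the second differs from $(1-\chi)g_1Sg_0(1-\chi)$ by at most $e^{-cL}$ in norm. The weights cancel on this last kernel, and they enlarge the error by at most $e^{2\vartheta L}$. This proves (4.9).

Let $\Theta$ be the shift by $y_0$, so that $g=K^{-r}g_0\Theta g_1$ and

$$W=K^{-rk}(f_0Qg_0)\,\Theta\,(g_1Qg_0)\,\Theta\cdots\Theta\,(g_1Qf_0).$$

Since $\omega(x)\omega(x+y_0)=1$, we have $\Theta=\omega\Theta\omega=\omega^{-1}\Theta\omega^{-1}$. Substitute $\omega^{-1}\Theta\omega^{-1}$ for the shifts in odd positions and $\omega\Theta\omega$ for the others. Each inner bracket takes the form (4.9). Because $k$ is odd, both outer brackets take the form (4.8). Thus $\|W\|\le(CK^{-r}\log^2L)^ke^{-2\vartheta L}$, which proves the lemma. □

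**Theorem 4.6** *Let Assumptions 3.1 and 3.2 hold with $\lambda<1/2$, and let $T\to\infty$, with no condition on $\Delta$. For every $y_0\in\mathbb Z+1/2$ with $y_0\ge\delta$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde U}\ \sup_{\mathcal P}\ P\big(|\tilde U-U(y_0)|\ge c\,(\log T\,\log\log T)^{-r}\big)\ge\frac12.$$

*The infimum is over all estimators, which may use the law of $V$.*

*Proof.* Take $L=\lceil\vartheta^{-1}\log T\rceil$, so that $\epsilon:=e^{-2\vartheta L}\le T^{-2}$. By (4.6) and the usual two-point argument, it suffices to show that the total variation distance between the laws of $(\Phi(X_t))_{t\le T}$ under the two triplets (4.5) tends to zero.

Under both triplets, $X-X_0$ is a Brownian motion plus a compound Poisson process of intensity $c_*$. Condition on the jump times, whose law is the same in both cases, and let $J$ be their number. For $J=0$ the conditional laws agree. For $J\ge1$, replace the density of the first jump by $f$, which changes each law by at most $\|g\|_1=o(1)$. Append a further jump with density $f$ after the end of the record.

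Each jump with density $f=f_0*f_0$ can be split into two halves. For $i<j$, let

$$P_{ij}^\pm=f_0Q(f\pm g)Q\cdots(f\pm g)Qf_0$$

be the probability kernel leading from the middle of jump $i$ to the middle of jump $j$. Let $P_{jj}^\pm$ be the identity. We have to compare $P_{1,J+1}^+$ with $P_{1,J+1}^-$.

Expanding every factor $f\pm g=f_0f_0\pm g$ writes $P_{1j}^\pm$ as a signed sum of products of runs. Let $\Sigma_j$ be the sum of those products in which all runs have even length. It does not depend on the sign, and $\Sigma_1$ is the identity. Sorting the other products by their first odd run gives

$$P_{1j}^\pm-\Sigma_j=\pm\sum_{i<j}\ \sum_{k\text{ odd},\ k<j-i}\Sigma_i\,W_{i,k}\,P_{i+k+1,j}^\pm,$$

where $W_{i,k}$ is the run of length $k$ starting at jump $i$. By Lemma 4.5,

$$\|P_{1j}^\pm-\Sigma_j\|\le\epsilon\sum_{i<j}\|\Sigma_i\|.$$

Induction yields $\|\Sigma_j\|\le(1+\epsilon)^{j-1}$, and hence

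$$\|P_{1,J+1}^+-P_{1,J+1}^-\|\le2\big((1+\epsilon)^J-1\big).$$

Since $J$ is Poisson with mean $c_*T$, the right side has expectation $2(e^{c_*T\epsilon}-1)\to0$. □

**Remark 4.7** Logarithmic rates also occur for low frequency observations of a Lévy process with a Brownian part; see Neumann and Reiß (2009). There they come from the Gaussian blur over one sampling interval, which vanishes with $\Delta$. The bound in Theorem 4.6 holds even when $\Phi(X)$ is observed continuously. Its proof uses only that $V$ lies in an interval of length below $1/2$, so it also covers discrete noise such as a bid-ask bounce of that size. □

**Remark 4.8** Three quantitative questions remain open. For $\lambda<1/2$, Theorems 4.2 and 4.6 determine the minimax rate as $(\log T)^{-r+o(1)}$, but they leave a factor $(\log\log T)^r$ undecided. For $\lambda=1/2$, we do not claim that the exponent $1/9$ is optimal. For $1/2<\lambda<1$, we have not identified the efficient variance. None of these affects the location of the two thresholds. □
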